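\documentclass[12pt]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\mrf}{M$\Phi$RF\xspace}
\newcommand{\mrfs}{M$\Phi$RFs\xspace}

\title{Multiphase-Linear Ranking Functions\\ for Convex Loops over the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiphase-linear ranking function (\mrf) proves termination with a tuple of
affine functions that take over from one another. The length of the tuple is
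its depth. Ben-Amram, Dom\'enech and Genaim characterized the depth needed by a
loop whose transitions form a polyhedron, and existence without a depth bound
has since been shown decidable for such loops. We remove the assumption that
the loop is polyhedral, working with real variables and real coefficients.
For every convex set of transitions, closed or not, we characterize the optimal
depth by an elimination process, and we reduce existence to a test that involves
no depth. For convex semialgebraic loops the test is decidable in exponential
time, and in polynomial time for a fixed number of variables. Their optimal
depth, when finite, is computable and at most doubly exponential, and it can be
that large. For semialgebraic loops that are not convex, the method decides
existence of nested ranking functions, of any depth, with polynomial components
of a given degree.
\end{abstract}

\section{Introduction}

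A ranking function certifies that a loop terminates by measuring the progress of
each iteration. Once a class of loops and a class of ranking functions are
fixed, one would like an algorithm that finds a certificate when there is one
and reports failure otherwise. The second requirement is the difficult one if
certificates have no evident bound on their size.

Multiphase-linear ranking functions~\cite{LH15} are a case in point. A \mrf
$\langle\rho_1,\dots,\rho_d\rangle$ divides a run into phases. The function
$\rho_1$ always decreases, each later component decreases once its predecessors
are negative, and the loop stops before all components are negative. For a given
depth $d$, existence is a constraint problem in finitely many unknowns. The
depth needed, however, is not bounded by any function of the number of
variables~\cite{BG17}.

The problem has been studied for single-path linear-constraint (SLC) loops,
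whose transitions form a rational polyhedron $\Q$. Ben-Amram, Dom\'enech and
Genaim~\cite{BDG} introduced an operator $F$ that discards a transition if it
decreases some affine function that is nonnegative on the enabled states. Their
main theorem states that $\Q$ has a \mrf of depth $d$ iff $F^d(\Q)=\emptyset$.
The iteration of $F$ may go on forever, and they left decidability open.
Recently Genaim~\cite{G26} proved decidability for SLC loops with affine
updates, and Zhao, Zhao and Gan~\cite{ZZG} proved that the problem is
coNP-complete for general SLC loops.

All these results concern polyhedra, and one convex quadratic guard already
breaks the characterization by $F$. For a constant $\gamma$, consider
\begin{equation}\label{eq:loop}
\mathtt{while}\ (x_1\ge x_2^2)\ \mathtt{do}\
x_1'=x_1+x_3,\ \ x_2'=x_2+1,\ \ x_3'=x_3+\gamma .
\end{equation}
For each $\eta>0$, the function $\eta x_1-x_2+1/(4\eta)$ is nonnegative on the
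guard and decreases by $1-\eta x_3$. Every transition decreases one of these
functions, so $F$ discards the whole loop at once. Yet for $\gamma=2$ the loop
has the infinite run $(k^2,k,2k+1)$, $k\ge0$. The difficulty is that the linear
functions bounded below on a convex set form a cone that need not be finitely
generated, or even closed.

In this paper we solve both the depth problem and the existence problem for
convex loops. Variables and coefficients of ranking functions are real unless
stated otherwise. For SLC loops this convention makes no difference.

Our first result extends the theorem of~\cite{BDG} to every convex set of
transitions, by discarding only transitions that decrease a nonnegative function
by at least one (Theorem~\ref{thm:depth}). Our main result removes the depth
from the problem (Theorem~\ref{thm:main}). For a loop with $n$ variables, we
repeatedly shrink a linear space of candidate coefficients, which stabilizes
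within $2n$ rounds. A convex loop has a \mrf iff the first $n+1$ components can
be chosen consistently inside the final space. The remaining components, however
many are needed, can then always be supplied.

For convex loops given by polynomial constraints, this yields a decision
procedure that runs in exponential time, and in polynomial time for fixed $n$.
It also yields a doubly exponential bound on the optimal depth
(Theorem~\ref{thm:decide}), and such depths occur (Example~\ref{ex:lower}).
We know of no earlier decision procedure for this problem with nonlinear
constraints. For the more restrictive \emph{nested} ranking functions convexity
is unnecessary: their existence is decidable for all semialgebraic loops, even
with polynomial components of a given degree (Corollary~\ref{cor:poly}). Finally,
every nonempty SLC loop has a computable relaxation, with the same optimal depth,
on which the iteration of $F$ always stops (Theorem~\ref{thm:relax}).

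Section~\ref{sec:prelim} contains background. Section~\ref{sec:alg} develops the
algorithm, and Section~\ref{sec:dec} makes it effective for semialgebraic loops.
Section~\ref{sec:rec} returns to polyhedra and recurrent sets.
Section~\ref{sec:conc} concludes and compares our methods with earlier ones.

\section{Preliminaries}\label{sec:prelim}

We collect the facts about convex and semialgebraic sets that we use, and then
define loops, ranking functions and recurrent sets.

\subsection{Convex and Semialgebraic Sets}

A \emph{cone} is a set that contains $0$ and is closed under nonnegative linear
combinations. Neither cones nor convex sets are assumed to be topologically
closed. The following standard lemma takes the place of Farkas' lemma.

\begin{lemma}\label{lem:alt}
Let $S$ be a nonempty convex set, let $f,f_1,\dots,f_k$ be affine functions, and
let $S'$ be the set of points of $S$ at which $f_1,\dots,f_k$ are all negative.
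\begin{enumerate}
\item[(a)] If $S'=\emptyset$, then $\sum_i\lambda_if_i\ge0$ on $S$ for some
$\lambda_i\ge0$, not all zero.
\item[(b)] If $S'\ne\emptyset$ and $f\ge0$ on $S'$, then $f+\sum_i\mu_if_i\ge0$
on $S$ for some $\mu_i\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is~\cite[Theorem~21.1]{R70}. For (b), apply (a) to $f,f_1,\dots,f_k$.
Evaluation at a point of $S'$ shows that the multiplier of $f$ is nonzero, so we
can divide by it.
\end{proof}

A set is \emph{semialgebraic} if it is defined by a Boolean combination of
polynomial inequalities with integer coefficients. In measuring the size of a
formula, coefficients are written in binary and exponents in unary. First-order
formulas over the real field admit effective quantifier elimination, and one can
compute a real algebraic point of a nonempty semialgebraic set. We also use the
following quantitative form~\cite{BPR}.

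\begin{lemma}\label{lem:qe}
Fix the number of quantifier blocks. Given a prenex formula over the real field
of size $\sigma$ with $k$ variables, at most one of them free, an equivalent
quantifier-free formula can be computed in time $\sigma^{\poly(k)}$.
\end{lemma}

\subsection{Loops}

A \emph{loop} with $n\ge1$ variables is a set $T\subseteq\R^{2n}$ of transitions
$\x''=(\x,\x')$. A state $\x$ is \emph{enabled} if it is the source of a
transition. The loop \emph{terminates} if there is no infinite sequence of
consecutive transitions. We call the loop convex or semialgebraic if $T$ is, and
an \emph{SLC loop} if $T$ is a rational polyhedron. A semialgebraic loop is given
by a quantifier-free formula, whose size we take to be at least $n$.

\subsection{Multiphase and Nested Ranking Functions}

For a function $\rho$ on states, put $\Delta\rho(\x'')=\rho(\x)-\rho(\x')$. Let
$V=\R^n$ be the space of row vectors. We identify $a\in V$ with the function
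$a\cdot\x$, so that $\Delta a=a\cdot(\x-\x')$.

\begin{definition}[\cite{LH15,BG17}]\label{def:mrf}
A tuple $\langle\rho_1,\dots,\rho_d\rangle$ of affine functions is a \mrf of
depth $d$ for $T$ if each $\x''\in T$ has an index $i$ with
\[
\Delta\rho_j(\x'')\ge1\ \ (j\le i),\qquad \rho_i(\x)\ge0,\qquad
\rho_j(\x)\le0\ \ (j<i).
\]
It is a \emph{nested ranking function} if each $\x''\in T$ satisfies
\[
\Delta\rho_1(\x'')\ge1,\qquad
\rho_{j-1}(\x)+\Delta\rho_j(\x'')\ge1\ \ (1<j\le d),\qquad \rho_d(\x)\ge0 .
\]
\end{definition}

A \mrf implies termination. A nested ranking function is a \mrf: take the least
$i$ with $\rho_i(\x)\ge0$. The empty loop has depth $0$ by convention, and we
assume from now on that $T\neq\emptyset$.

\subsection{Recurrent Sets}

A nonempty set of transitions is \emph{recurrent} if the target of each of its
members is the source of a member. Such a set supports an infinite run. For an
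SLC loop $\Q$, let $F(\Q)$ consist of the transitions of $\Q$ that satisfy
$\Delta\rho\le0$ for every affine $\rho$ that is nonnegative on the enabled
states. This is again an SLC loop, and if $F(\Q)=\Q\ne\emptyset$, then $\Q$ is
recurrent~\cite{BDG}.

\section{An algorithm for inferring \mrfs of convex loops}\label{sec:alg}

We first outline the argument. Each inequality in the definition of a nested
ranking function involves at most two consecutive components. The linear parts
of the components therefore form a path in a graph on $V$, and adding $0$ at both
ends turns this path into a cycle. Section~\ref{sec:depth} makes this precise.

The edges of the graph form a cone, so cycles can be delayed and added together.
We use this to determine the linear span of the edges that lie on cycles.
Section~\ref{sec:H} gives three ways of shrinking a space that contains this
span. Section~\ref{sec:glue} shows that, when none of them applies, there is a
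cycle with room for perturbation in every direction of the space.
Section~\ref{sec:exist} uses that cycle to complete short paths to ranking
functions.

\subsection{Eliminating transitions}\label{sec:depth}

\begin{definition}
For a loop $T$, let
\[
K=\Bigl\{(a,b)\in V^2 \Bigm| \inf_T\,(a\cdot\x+\Delta b)>-\infty\Bigr\},\qquad
D=\Bigl\{a\in V\Bigm| \inf_T\Delta a>0\Bigr\}.
\]
\end{definition}

Whether or not $T$ is convex, $K$ is a cone, $D$ is closed under sums and
positive multiples, and $\{0\}\times D\subseteq K$.

For a cone $C\subseteq V^2$, a \emph{$C$-path} of length $m$ is a sequence
$a_0,\dots,a_m$ whose \emph{steps} $p_j=(a_j,a_{j+1})$, $0\le j<m$, lie in $C$.
It is a \emph{$C$-cycle} if $a_0=a_m=0$. We freely append zeros to a path that
ends at $0$. To \emph{delay} a cycle by $i$ is to prefix it with $i$ zeros.
Nonnegative combinations of $C$-paths are $C$-paths, and so are all linear
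combinations if $C$ is a subspace. Let $L_d$ be the set of starting points of
$K$-paths of length $d$ that end at $0$. These sets are cones, and
$\{0\}=L_0\subseteq L_1\subseteq\cdots$.

\begin{definition}
A \emph{cut} replaces a set of transitions $S$ by
$\{\x''\in S\mid\Delta\rho(\x'')<1\}$, for an affine function $\rho$ that is
nonnegative on the enabled states of $S$.
\end{definition}

For polyhedra, the equivalence of (i) and (ii) below is due to Ben-Amram and
Genaim~\cite{BG17}, and the idea of (iii) comes from~\cite{BDG}. We adapt their
multiplier arguments.

\begin{theorem}\label{thm:depth}
For a convex loop $T$ and $d\ge1$, the following are equivalent.
\begin{enumerate}
\item[(i)] $T$ has a \mrf of depth $d$.
\item[(ii)] $T$ has a nested ranking function of depth $d$.
\item[(iii)] Some sequence of $d$ cuts reduces $T$ to the empty set.
\item[(iv)] $D\cap L_d\ne\emptyset$.
\end{enumerate}
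Statements (ii) and (iv) are equivalent even if $T$ is not convex.
\end{theorem}

\begin{proof}
(ii)$\Leftrightarrow$(iv). The linear parts of a nested ranking function,
followed by $0$, form a $K$-path that starts in $D$. Conversely, let
$a_1,\dots,a_{d+1}$ be a $K$-path with $a_1\in D$ and $a_{d+1}=0$. Scale it so
that $\Delta a_1\ge1$ on $T$, and choose constants $b_j$ with
$a_j\cdot\x+b_j+\Delta a_{j+1}\ge1$ on $T$. The functions $a_j\cdot\x+b_j$,
$1\le j\le d$, form a nested ranking function.

(ii)$\Rightarrow$(i) was noted above. For (ii)$\Rightarrow$(iii), cut by
$\rho_d,\dots,\rho_1$ in this order. After the cut by $\rho_j$, $j>1$, the
remaining transitions satisfy $\rho_{j-1}\ge1-\Delta\rho_j>0$, so the next cut is
allowed. The cut by $\rho_1$ leaves nothing.

(iii)$\Rightarrow$(iv). Let $f_1,\dots,f_e$, $e\le d$, be the functions used
until the set first becomes empty, and let $g_j$ be the linear part of $f_j$. By
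Lemma~\ref{lem:alt}(b), for each $j\le e$ there are $\mu_i\ge0$ with
$f_j+\sum_{i<j}\mu_i(\Delta f_i-1)\ge0$ on $T$. Thus
$(g_j,\sum_{i<j}\mu_ig_i)\in K$, and $g_j\in L_j$ by induction. By
Lemma~\ref{lem:alt}(a), $\sum_i\lambda_i(\Delta f_i-1)\ge0$ on $T$ for some
$\lambda_i\ge0$, not all zero. Hence $\sum_i\lambda_ig_i\in D\cap L_e$.

(i)$\Rightarrow$(iv). Let $g_j$ be the linear part of $\rho_j$, and let $T_j$ be
the set of transitions at whose source $\rho_1,\dots,\rho_j$ are all negative.
Then $\Delta\rho_j\ge1$ on $T_{j-1}$, and $T_d=\emptyset$. Let $e$ be least with
$T_e=\emptyset$.

Let $\Gamma_j$ be the set of end points of $K$-paths of length less than $j$
that start in $D$. It is closed under positive multiples. It is also closed under
sums: pad the shorter of two paths with leading zeros, which is possible because
$\{0\}\times D\subseteq K$, and add them. The sum still starts in $D$.

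We show by induction that $g_j\in\Gamma_j$ for $j\le e$. By
Lemma~\ref{lem:alt}(b), $\Delta\rho_j-1+\sum_{i<j}\mu_i\rho_i\ge0$ on $T$ for
some $\mu_i\ge0$. If all $\mu_i$ vanish, then $g_j\in D$. Otherwise
$\sum_i\mu_ig_i\in\Gamma_{j-1}$ and $(\sum_i\mu_ig_i,g_j)\in K$. In both cases
$g_j\in\Gamma_j$. Finally, Lemma~\ref{lem:alt}(a) gives
$\sum_{i\le e}\lambda_i\rho_i\ge0$ on $T$ with $\lambda_i\ge0$ not all zero. So
$a=\sum_i\lambda_ig_i$ lies in $\Gamma_e$ and $(a,0)\in K$. This gives a path of
length at most $e$ from $D$ to $0$.
\end{proof}

\begin{example}
Write $a[i]$ for the $i$th coordinate of $a$. For Loop~\eqref{eq:loop},
\begin{align*}
K&=\{(a,b)\mid a[3]=b[1],\text{ and either }a[1]>0\text{ or }a[1]=a[2]=0\},\\
D&=\{a\mid a[1]=0,\ a[2]+\gamma\,a[3]<0\}.
\end{align*}
If $a\in D$ starts a $K$-path of length $2$, then $a[2]=0$ and $a[3]\ge0$, which
forces $\gamma<0$. If $\gamma<0$, the path $(0,0,1),(1,0,0),0$ gives a \mrf of
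depth $2$. The closure of $K$ would admit the path $(0,-1,0),0$ for every
$\gamma$, so it is essential to work with $K$ itself.
\end{example}

\subsection{Eliminating coefficients}\label{sec:H}

Let $W^*\subseteq V^2$ be the linear span of all steps of all $K$-cycles. Cycles
may have to be very long, but their steps near either end already span $W^*$.

\begin{lemma}\label{lem:splice}
The steps $p_n$ of the $K$-cycles span $W^*$.
\end{lemma}

\begin{proof}
Let $S_j$ be the span of the entries with index $j$ of the $K$-cycles. Since
cycles form a cone, every element of $S_j$ has the form $u_j-v_j$ for two cycles
$u,v$. We have $S_0=\{0\}$, and delaying gives $S_j\subseteq S_{j+1}$.

Suppose that a cycle $c$ has $c_i\in S_j$, and write $c_i=u_j-v_j$. The sequence
\[
w=(u_0,\dots,u_j,\ v_{j+1}+c_{i+1},\ v_{j+2}+c_{i+2},\ \dots)
\]
is a $K$-cycle, because $u_j=v_j+c_i$. It satisfies
\begin{equation}\label{eq:splice}
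p_i(c)=p_j(w)-p_j(v),
\end{equation}
and in particular $c_{i+1}\in S_{j+1}$.

By counting dimensions, $S_j=S_{j+1}$ for some $j\le n$. Induction on $i$ now
shows that every entry $c_i$ of every cycle lies in $S_j\subseteq S_n$. Hence
\eqref{eq:splice} applies with $j=n$ to every step of every cycle.
\end{proof}

For a subspace $W\subseteq V^2$ put $K_W=K\cap W$. For $0<s<1$ put
\[
E_s=\{(sa,(1-s)a)\mid a\in V\}.
\]

\begin{definition}
A linear function on $W$ is \emph{blocking} if it is nonnegative on $K_W$ and
vanishes on $W\cap E_s$ for some $0<s<1$. Let $H(W)$ be the intersection of the
following subspaces of $W$:
\begin{enumerate}
\item the span of the last steps of the $K_W$-paths of length $n+1$ that start
at $0$;
\item the span of the first steps of the $K_W$-paths of length $n+1$ that end
at $0$;
\item the common kernel of the blocking functions.
\end{enumerate}
We call $W$ \emph{stable} if $H(W)=W$.
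\end{definition}

\begin{lemma}\label{lem:sound}
If $W^*\subseteq W$, then $W^*\subseteq H(W)$.
\end{lemma}

\begin{proof}
Every $K$-cycle is a $K_W$-cycle, so the first subspace contains $W^*$ by
Lemma~\ref{lem:splice}. That lemma uses only the fact that $K$ is a cone.
Applying it to the reversed cone $\{(b,a)\mid(a,b)\in K\}$ handles the second
subspace.

For the third, a cycle $a_0,\dots,a_m$ satisfies
\[
\sum_{j=0}^{m-1}s^j(1-s)^{m-1-j}p_j=(sg,(1-s)g),
\quad\text{where } g=\sum_{j=1}^{m-1}s^{j-1}(1-s)^{m-1-j}a_j .
\]
A function that is blocking with parameter $s$ vanishes on this sum and is
nonnegative on each $p_j$. It therefore vanishes on each $p_j$.
\end{proof}

\subsection{Constructing cycles in a stable subspace}\label{sec:glue}

In this subsection $W$ is stable. A point is called \emph{interior} if it lies in
the interior of $K_W$ relative to $W$. An interior point stays interior when it
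is multiplied by a positive number or added to a point of $K_W$. Norms are
Euclidean.

Stability has three immediate consequences.
\begin{enumerate}
\item[(S1)] Each $p\in W$ is the last step of a $W$-path of length $n+1$ that
starts at $0$, and the first step of a $W$-path of length $n+1$ that ends at $0$.
To see this, take linear combinations of the paths in the definition of $H$.
\item[(S2)] Some $K_W$-path of length $n+1$ starts at $0$ and has an interior
last step. Indeed, add paths whose last steps form a basis of $W$. Likewise, some
$K_W$-path of length $n+1$ ends at $0$ and has an interior first step.
\item[(S3)] Each $E_s$, $0<s<1$, contains an interior point. Otherwise we could
separate the subspace $W\cap E_s$ from the nonempty open convex set of interior
points, and obtain a nonzero blocking function.
\end{enumerate}

We first build short cycles whose middle steps may leave $K$, but belong to it
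on a weighted average.

\begin{definition}
A \emph{pattern} $\pi$ is a $W$-cycle of length $3n+1$ whose first $n$ and last
$n$ steps lie in $K$. Its \emph{middle steps} are $q_l=p_{n+l}$, $0\le l\le n$,
and its \emph{value} at $s\in[0,1]$ is
\[
\val(\pi,s)=\sum_{l=0}^n s^l(1-s)^{n-l}q_l .
\]
We say that $W$ has \emph{margin} $\varepsilon\in(0,1]$ if for every $s\in[0,1]$
there is a pattern $\pi$, with middle steps of norm at most $1$, such that $K$
contains the closed ball in $W$ of radius $\varepsilon$ around $\val(\pi,s)$.
\end{definition}

\begin{lemma}\label{lem:margin}
Every stable subspace has a margin.
\end{lemma}

\begin{proof}
It suffices to find, for each $s\in[0,1]$, a pattern whose value at $s$ is
interior. After scaling, that pattern serves a neighborhood of $s$ with a fixed
positive radius, and $[0,1]$ is compact.

For $s=0$, take the first path of (S2), with steps $p_0,\dots,p_n$. By (S1), we
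can continue it to $0$ with $n$ further steps in $W$. Append $n$ zero steps. The
value of this pattern at $0$ is the interior point $p_n$. The case $s=1$ is
symmetric.

For $0<s<1$, take an interior point $e=(sa,(1-s)a)$, using (S3). By (S1), there
is a $W$-path $b_0,\dots,b_{n+1}=0$ with steps $e_0=e,e_1,\dots,e_n$. Put
$b_{n+2}=0$ and $e_{n+1}=0$. The sequence
\[
c_j=(1-s)b_j-s\,b_{j+1}\qquad(0\le j\le n+1)
\]
has $c_0=c_{n+1}=0$, and its steps are $q_l=(1-s)e_l-s\,e_{l+1}\in W$. Add $n$
zero steps at each end. The value of this pattern at $s$ telescopes to
$(1-s)^{n+1}e$, which is interior.
\end{proof}

Next we add many delayed patterns with binomial weights. Near a given position
these weights are almost a geometric progression, so the middle steps that
overlap there add up to almost a multiple of a pattern's value. The estimate on
binomial coefficients is the one behind P\'olya's theorem on positive
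polynomials~\cite{P28}.

\begin{lemma}\label{lem:glue}
Let $W$ be stable with margin $\varepsilon$, and let
$h=\lceil6n^2/\varepsilon\rceil$ and $r=h^2$. There is a $K_W$-cycle of length
$r+3n+1$ whose steps $p_n,\dots,p_{r+2n}$ are interior.
\end{lemma}

\begin{proof}
Let $C$ be the convex set of centers of the closed $\varepsilon$-balls in $W$ that
are contained in $K$. A point of $W$ at distance less than $\varepsilon$ from $C$
is interior.

For each $s\in\{0,1/h,\dots,1\}$, choose a pattern $\pi^s$ as in the definition
of the margin. Define $\pi^s$ for the other $s\in[0,1]$ by linear interpolation.
These are patterns too. Their middle steps $q^s_l$ have norm at most $1$ and are
$2h$-Lipschitz in $s$. For a fixed pattern with middle steps of norm at most $1$,
the derivative of its value has norm at most
$2n\sum_{l=0}^{n-1}s^l(1-s)^{n-1-l}\le2n$. Comparing with the two neighboring
grid points and using convexity of $C$, we get
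\begin{equation}\label{eq:near}
\operatorname{dist}(\val(\pi^s,s),C)\le 2n/h\qquad(0\le s\le1).
\end{equation}

Define the $W$-cycle
\[
c=\sum_{i=0}^r\binom ri\cdot\bigl(\pi^{i/r}\text{ delayed by }i\bigr),
\]
and let $N=r+n$. The first $n$ and last $n$ steps of the patterns contribute only
elements of $K_W$. The middle steps contribute only to the steps $p_{n+j}(c)$ with
$0\le j\le N$. Their contribution to $p_{n+j}(c)$ is $\binom Nj z_j$, where
\[
z_j=\sum_{l=0}^n\omega_l\,q_l^{(j-l)/r},\qquad
\omega_l=\binom r{j-l}\Big/\binom Nj .
\]
Here $\omega_l=0$, and the term is omitted, unless $0\le j-l\le r$. It remains to
prove that $z_j$ is interior.

Put $s=j/N$. Draw $n$ items without replacement from $N$ items, of which $j$ are
marked. Then $\omega_l$ is the probability that the first $l$ draws are marked and
the others are not. These events are disjoint, so $\sum_l\omega_l\le1$. With
replacement, the corresponding probability is $s^l(1-s)^{n-l}$. The second
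experiment, conditioned on no item being repeated, is the first, and a repetition
has probability at most $n^2/(2N)$. Therefore
\[
\sum_{l=0}^n\bigl|\omega_l-s^l(1-s)^{n-l}\bigr|\le n^2/r .
\]
Moreover $|(j-l)/r-s|=|ns-l|/r\le n/r$. It follows that
\[
\|z_j-\val(\pi^s,s)\|\le 2hn/r+n^2/r .
\]
Together with~\eqref{eq:near}, this gives
$\operatorname{dist}(z_j,C)\le4n/h+n^2/h^2\le5n^2/h<\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $W$ be stable with margin $\varepsilon$, and let
$m=\lceil6n^2/\varepsilon\rceil^2+3n+1$.
\begin{enumerate}
\item[(a)] If $a$ starts a $K_W$-path of length $n$, then there is a $K_W$-path
of length $m$ from $a$ to $0$.
\item[(b)] $W\subseteq W^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c$ and $r$ be as in Lemma~\ref{lem:glue}.

(a) Apply (S1) to the last step of the given path. This extends it to a $W$-path
$u$ from $a$ to $0$, in which only the steps $p_n,\dots,p_{2n-1}$ may lie outside
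$K$. The corresponding steps of $c$ are interior. So for large $M$, all steps of
$u+Mc$ lie in $K_W$. This path starts at $a$, since $c$ starts at $0$.

(b) By (S1), any $p\in W$ is a step of a $W$-cycle of length $2n+1$. Let $u$ be
this cycle delayed by $n$. Its nonzero steps have indices between $n$ and
$3n\le r+2n$, so $u+Mc$ is a $K$-cycle for large $M$. Thus $p$ is the difference
of a step of $u+Mc$ and a step of $Mc$, and both lie in $W^*$.
\end{proof}

\subsection{Testing existence without a depth bound}\label{sec:exist}

We can now state the procedure. It is well defined for every loop, and
Section~\ref{sec:dec} shows that it is effective for semialgebraic ones.

\begin{quote}
\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $W:=V^2$.
\item While $H(W)\ne W$, set $W:=H(W)$.
\item Accept iff some element of $D$ starts a $K_W$-path of length $n$.
\end{enumerate}
\end{quote}

\begin{theorem}\label{thm:main}
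For every nonempty $T\subseteq\R^{2n}$, Step~2 of Algorithm~1 stops after at most
$2n$ updates, with $W=W^*$. The following are equivalent.
\begin{enumerate}
\item[(i)] $T$ has a nested ranking function.
\item[(ii)] Algorithm~1 accepts.
\item[(iii)] For some stable $W$, an element of $D$ starts a $K_W$-path of
length $n$.
\end{enumerate}
If the space in (iii) has margin $\varepsilon$, then depth
$\lceil6n^2/\varepsilon\rceil^2+3n+1$ suffices in (i). If $T$ is convex, these
statements hold iff $T$ has a \mrf.
\end{theorem}

\begin{proof}
Each update lowers the dimension of $W$. The final space contains $W^*$ by
Lemma~\ref{lem:sound}. It is stable, so it is contained in $W^*$ by
Lemmas~\ref{lem:margin} and~\ref{lem:extend}(b).

Assume (i). By Theorem~\ref{thm:depth}, there is a $K$-path from some $a\in D$ to
$0$. Prefixing it with $0$ gives a cycle, so its steps lie in $W^*$. Truncating
the path, or appending zeros, gives (ii). Statement (ii) implies (iii) because the
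final space is stable. If (iii) holds, then Lemmas~\ref{lem:margin}
and~\ref{lem:extend}(a) give $D\cap L_m\ne\emptyset$ for the stated depth $m$.
Theorem~\ref{thm:depth} now gives (i), and also the assertion about convex loops.
\end{proof}

\begin{example}
The iteration of $F$ diverges on the terminating loop
\[
\mathtt{while}\ (x_1\ge x_2,\ x_2\ge1)\ \mathtt{do}\ x_1'=2x_1,\ x_2'=3x_2,
\]
as shown in~\cite{BDG}. Here $K$ is defined by $\varphi_1\ge0$ and
$\varphi_1+\varphi_2\ge0$, where $\varphi_1=a[1]-b[1]$ and
$\varphi_2=a[2]-2b[2]$. The function $\varphi_1$ is blocking with $s=1/2$, so it
vanishes on $W$ after one round. Then $\varphi_2$ is blocking with $s=2/3$. Once
both vanish, a path that starts at $0$ stays there. Hence $W^*=\{0\}$, and
Algorithm~1 rejects because $0\notin D$.
\end{example}

\section{Loops for which existence is decidable}\label{sec:dec}

If $T$ and $W$ are semialgebraic, then $K$, $D$ and $H(W)$ have first-order
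definitions, so Algorithm~1 can be carried out by quantifier elimination. In this
section we bound the complexity and the depth, treat loops that are not convex,
and explain the use of real coefficients.

\subsection{Convex semialgebraic loops}

\begin{theorem}\label{thm:decide}
Let $T$ be a convex semialgebraic loop of size $\sigma$ with $n$ variables.
Whether $T$ has a \mrf with real coefficients is decidable in time
$\sigma^{\poly(n)}$. If it has one, the optimal depth is at most
$2^{\sigma^{\poly(n)}}$, and a \mrf of optimal depth with real algebraic
coefficients is computable. For nested ranking functions, the same statements
hold without convexity.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:depth}, it suffices to treat nested ranking functions. We
express condition (iii) of Theorem~\ref{thm:main} as a sentence. If $\psi$ defines
$T$, then $(a,b)\in K$ is expressed by
\[
\exists t\ \forall\x,\x'\
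\bigl(\psi(\x,\x')\rightarrow a\cdot\x+b\cdot(\x-\x')\ge t\bigr),
\]
and membership in $D$ is similar. Represent $W$ as the kernel of an existentially
quantified $2n\times2n$ matrix. Stability says that there are $2n$ paths of each
of the two kinds in the definition of $H$, whose last and first steps,
respectively, span $W$, and that every blocking function is zero on $W$. The
sentence contains $O(n^2)$ copies of $\psi$, and its quantifier blocks are nested
to a depth bounded by an absolute constant. It thus has a prenex form of size
$\poly(\sigma)$, with $\poly(n)$ variables and a bounded number of blocks.
Lemma~\ref{lem:qe} gives the time bound.

Suppose that the sentence is true. Let $I$ be the set of $\varepsilon\in(0,1]$
such that (iii) holds for some stable $W$ with margin $\varepsilon$. By
Lemma~\ref{lem:margin}, $I$ is a nonempty interval with left end $0$. Patterns have
length $3n+1$, so $I$ is defined by a formula of the same kind with one free
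variable. After quantifier elimination, $\varepsilon_0=\sup I$ is a root of a
nonzero integer polynomial whose coefficients have at most $\sigma^{\poly(n)}$
bits. Cauchy's root bound gives $\varepsilon_0\ge2^{-\sigma^{\poly(n)}}$. Apply
Theorem~\ref{thm:main} with $\varepsilon=\varepsilon_0/2$ to obtain the depth
bound.

Finally, the coefficient vectors of nested ranking functions of depth $d$ form a
semialgebraic set. Find the least $d$ for which it is nonempty, and compute an
algebraic point in it.
\end{proof}

Genaim~\cite{G26} shows that SLC loops with two variables can require depth
exponential in their bit size. With polynomial constraints, repeated squaring
adds a second exponential. We give a self-contained example.

\begin{example}\label{ex:lower}
For a constant $\eta>0$, consider
\[
\mathtt{while}\ (x_1\ge1)\ \mathtt{do}\ \x'=\x+M\x,\qquad
M=\begin{pmatrix}0&1\\-1-\eta&2\end{pmatrix}.
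\]
Let $e=(1,0)$. Then $(a,b)\in K$ iff $a=bM+\lambda e$ for some $\lambda\ge0$, and
$b\in D$ iff $0=bM+\lambda e$ for some $\lambda>0$. Substituting along a path, we
find that $D\cap L_d\ne\emptyset$ iff $eP(M)=0$ for some polynomial $P$ of degree
at most $d$ with nonnegative coefficients and $P(0)>0$. Since $e$ and $eM$ are
independent, $eP(M)=0$ means that $\chi(X)=(X-1)^2+\eta$ divides $P$.

Such a $P$ exists: $\chi$ is positive on $[0,\infty)$, so $(1+X)^k\chi(X)$ has
positive coefficients for large $k$~\cite{P28}. On the other hand, $P$ must
vanish at $1+i\sqrt\eta$, whose argument $\vartheta$ lies in $(0,\sqrt\eta)$. If
$d\vartheta<\pi$, every nonconstant term of $P$ has positive imaginary part there,
which is impossible. So the optimal depth is finite and exceeds $\pi/\sqrt\eta$.

Now add variables $y_0,\dots,y_k$ with the constraints $4y_0=1$, $y_{j+1}=y_j^2$
and $y_j'=y_j$, and write $y_k$ for $\eta$. The new variables are constants on the
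set of transitions, so this set is still convex and its depth is unchanged. The
loop has size $O(k\log k)$, and its optimal depth is finite and exceeds $2^{2^k}$.
\end{example}

Decidability carries over to rational-valued variables.

\begin{corollary}
For a convex semialgebraic $T$, it is decidable whether $X=T\cap\rats^{2n}$ has a
\mrf with real coefficients.
\end{corollary}

\begin{proof}
One can decide whether a convex semialgebraic set has a rational point, and find
one if so~\cite{SZ10}. We may thus assume that $X\neq\emptyset$, and compute its
affine hull $A$ as follows. Start from one point of $X$. For each of the rational
equations $\ell=0$ defining the hull of the points found so far, seek a rational
point of $T$ with $\ell>0$ or with $\ell<0$. Each success raises the dimension,
and when all attempts fail we have found $A$.

The convex set $T\cap A$ has nonempty interior in the rational affine space $A$,
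so $X$ is dense in it. The transitions that satisfy the \mrf condition for a fixed
tuple form a closed set. Hence $X$ and $T\cap A$ have the same \mrfs, and
Theorem~\ref{thm:decide} applies.
\end{proof}

\subsection{Loops that are not convex}

For loops with branching, nested ranking functions are weaker than
\mrfs~\cite{BG17}, and our results concern only the former. Since they need no
convexity, they also apply to nonlinear components.

\begin{corollary}\label{cor:poly}
Given a semialgebraic loop $T$ and an integer $\delta\ge1$, it is decidable whether
$T$ has a nested ranking function, of any depth, whose components are real
polynomials of degree at most $\delta$. If so, one of least depth is computable.
\end{corollary}

\begin{proof}
Let $v(\x)$ be the vector of monomials of degrees $1$ to $\delta$. The tuples in
question correspond to the affine nested ranking functions of the semialgebraic
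loop $\{(v(\x),v(\x'))\mid(\x,\x')\in T\}$. Apply Theorem~\ref{thm:decide}.
\end{proof}

The proof works for any semialgebraic map $v$. In particular, it covers
control-flow graphs with a separate polynomial at each location: store the
location in a variable, and multiply each monomial by the indicator function of
each location.

\subsection{Rational coefficients}

If the coefficients of the \mrf must be rational, the optimal depth cannot be
computed. This follows from the next lemma and the recent negative solution of
Hilbert's tenth problem over $\rats$~\cite{OAI,BB26}, which states that no
algorithm decides whether an integer polynomial has a rational zero. Auxiliary
unknowns turn any such equation into a system of degree at most two.

\begin{lemma}
From a system of integer polynomial equations of degree at most two, one can
construct a convex semialgebraic loop that has a \mrf of depth $2$ with rational
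coefficients iff the system has a rational solution.
\end{lemma}

\begin{proof}
Write each equation as $\sum_{i,j=0}^kc_{ij}z_iz_j=0$, where $z_0=1$. Let
$\mathcal L$ be the space of symmetric matrices $B$ that satisfy the corresponding
equations $\sum c_{ij}B_{ij}=0$, and let $\mathcal L^\perp$ be its orthogonal
complement among all matrices. Put $\theta=2^{1/(k+1)}$, so that
$1,\theta,\dots,\theta^k$ are independent over $\rats$. The loop has variables
$u_j$ and $v_{ij}$, $0\le i,j\le k$:
\[
\mathtt{while}\ (v\in\mathcal L^\perp)\ \mathtt{do}\
u_0'=u_0-1,\quad u_j'=u_j\ (j>0),\quad v_{ij}'=v_{ij}+\theta^iu_j .
\]
Its transitions form a semialgebraic affine subspace. For a matrix $B$, put
$\hat B_j=\sum_i\theta^iB_{ij}$. An affine function with linear part $(\beta,B)$
decreases by $\beta_0-\hat B\cdot u$. It is bounded below on the guard iff
$\beta=0$ and $B\in\mathcal L$.

Given a rational solution $z$, choose a rational $\kappa$ with
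$\kappa\sum_i\theta^iz_i\ge1$. Let $\rho_1=z\cdot u+1$ and
$\rho_2=\kappa\sum z_iz_jv_{ij}$. Then $\Delta\rho_1=1$, the function $\rho_2$ is
zero on the guard, and $\Delta\rho_2\ge1$ wherever $\rho_1<0$. This is a \mrf.

Conversely, let a \mrf have rational linear parts $(\alpha,A)$ and $(\beta,B)$.
From $\Delta\rho_1\ge1$ we get $\alpha_0\ge1$ and $\hat A=0$, hence $A=0$. By
Lemma~\ref{lem:alt}(a), a nontrivial nonnegative combination of $\rho_1,\rho_2$ is
nonnegative on the guard. As $\alpha_0>0$, this forces $B\in\mathcal L$ and
$\beta_0\le0$. We have $\Delta\rho_2\ge1$ on the nonempty set where $\rho_1<0$.
Hence $B\ne0$, and Lemma~\ref{lem:alt}(b) gives $\hat B=\mu\alpha$ for some $\mu$.
Put $z=\alpha/\alpha_0$. Then $\hat B_j=z_j\hat B_0$, and independence of the
powers of $\theta$ gives $B_{ij}=z_jB_{i0}$. By symmetry, $B_{ij}=B_{00}z_iz_j$.
Since $0\ne B\in\mathcal L$, the vector $z$ is a rational solution.
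\end{proof}

\section{\mrfs and recurrent sets of polyhedral loops}\label{sec:rec}

Let $\Q$ be a nonempty SLC loop. By Farkas' lemma, $K$, the cones $L_j$ and the set
$\{a\mid\Delta a\ge1\text{ on }\Q\}$ are rational polyhedra. The path in
Theorem~\ref{thm:depth}(iv) can therefore be chosen rational, so real and rational
coefficients give the same depth. The space $W^*$ is rational too, since the
cycles of each length form a rational polyhedral cone. We now relate our
construction to $F$.

\begin{lemma}\label{lem:F}
$F^j(\Q)=\{\x''\in\Q\mid\Delta a(\x'')\le0\text{ for all }a\in L_j\}$.
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being clear. If $F^j(\Q)$ is empty, both
sides are empty for $j+1$. Otherwise, apply Farkas' lemma with finitely many
generators of $L_j$. It shows that $a\cdot\x$ is bounded below on $F^j(\Q)$ iff
$a\cdot\x+\Delta b$ is bounded below on $\Q$ for some $b\in L_j$, that is, iff
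$a\in L_{j+1}$. So $L_{j+1}$ consists of the linear parts of the functions used in
the next application of $F$. The claim follows because $L_j\subseteq L_{j+1}$.
\end{proof}

By Farkas' lemma again, $F^d(\Q)=\emptyset$ iff $D\cap L_d\ne\emptyset$. Thus the
main theorem of~\cite{BDG} is the polyhedral case of Theorem~\ref{thm:depth}.

We can also prevent the iteration of $F$ from diverging. Define
\[
Z=\{\x''\in\R^{2n}\mid a\cdot\x+\Delta b(\x'')=0\text{ for all }(a,b)\in W^*\},
\qquad \Q^*=\Q+Z .
\]
This is an SLC loop that contains $\Q$, and Algorithm~1 lets us compute it.

\begin{theorem}\label{thm:relax}
For every nonempty SLC loop $\Q$, the sequence $F^j(\Q^*)$ is eventually constant.
If $\Q$ has a \mrf, the sequence first becomes empty at the optimal depth of $\Q$.
Otherwise it reaches a recurrent set of $\Q^*$. In particular, $\Q$ has a \mrf iff
$\Q^*$ terminates.
\end{theorem}

\begin{proof}
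The left-hand sides of the inequalities of a nested ranking function for $\Q$
correspond to the steps of a $K$-cycle. They are therefore invariant under
translation by $Z$. Hence $\Q$ and $\Q^*$ have the same nested ranking functions,
and by Theorem~\ref{thm:depth} they have \mrfs of the same depths.

The map $(a,b)\mapsto a\cdot\x+\Delta b$ is an isomorphism from $V^2$ onto the
linear functions on $\R^{2n}$. So such a function vanishes on $Z$ iff
$(a,b)\in W^*$, and the cone associated with $\Q^*$ is $K\cap W^*$. Since $W^*$ is
stable, Lemma~\ref{lem:extend}(a) gives an $m$ such that every point with a path
to $0$ in this cone has such a path of length $m$. The cones $L_j$ of $\Q^*$ are
thus constant for $j\ge m$, and by Lemma~\ref{lem:F} so are the sets $F^j(\Q^*)$.
We have $F^d(\Q^*)=\emptyset$ iff there is a \mrf of depth $d$, and a nonempty
fixed point of $F$ is recurrent.
\end{proof}

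The recurrent set lies in $\Q^*$. It shows that $\Q$ has no \mrf, although $\Q$
itself may terminate.

\section{Conclusions}\label{sec:conc}

With real variables and coefficients, the characterization of \mrfs by elimination
of transitions needs only convexity. The existence problem for a convex loop then
reduces to conditions on paths of length at most $n+1$, even though the depth is
not bounded in terms of $n$. This makes the problem decidable for convex
semialgebraic loops. We have not treated integer variables, or existence at
unbounded depth with rational coefficients for nonpolyhedral loops. We have also
not determined the exact complexity of the semialgebraic problem.

Multiphase and nested ranking templates are due to Leike and
Heizmann~\cite{LH15}. Our starting points were the results of~\cite{BG17,BDG} for
polyhedra, and our paths are dual to the chains of displacements in~\cite{BDG}.
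The closest later works are~\cite{G26} and~\cite{ZZG}. For SLC loops with affine
updates, Genaim~\cite{G26} obtains stabilization by taking quotients along
eigenvectors. Blocking functions play the role of those eigenvectors, and
Theorem~\ref{thm:relax} obtains stabilization for all SLC loops by a different
transformation. Zhao, Zhao and Gan~\cite{ZZG} decide existence for all SLC loops,
including integer ones, and we do not improve their coNP bound for that class. For
polyhedra, a path of length $n$ from $D$ is the certificate that Karimov, Ouaknine
and Worrell use to exclude subexponential runs~\cite[Theorem~12]{KOW}, in their
proof that termination of real SLC loops is decidable.

Several ingredients of Section~\ref{sec:alg} have precedents. Splicing paths and
repairing them with a large multiple of another path appears
in~\cite[Lemma~7]{ZZG}, where the repair idea is credited to Wang and Tan. Passing
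from positivity at each parameter value to positive coefficients is the principle
of P\'olya's theorem~\cite{P28} and of its extensions to polynomial
modules~\cite{EMT,D23}. The shrinking of $W$ resembles facial
reduction~\cite{BW81}, and stability resembles the rank and eigenvector conditions
for controllability of convex processes~\cite{AFO}. Our setting requires a cone
that need be neither polyhedral nor closed, and cycles whose first and last steps
may be forced onto its boundary. Lemma~\ref{lem:splice} and the exact treatment of
the outer steps of a pattern are what handle this.

\end{document}
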